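# Optimal reduction of the posterior distribution in fully Bayesian inversions with convex priors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The joint posterior of a fully Bayesian inversion has to be reduced before it can be interpreted. For Gaussian priors, Sato et al. (2022) found that the reduction by Akaike's Bayesian information criterion (ABIC) agrees asymptotically with the posterior mean and, in synthetic tests, nearly attains the smallest true misfit. This study determines how far that behaviour extends. We treat a linear observation equation with $N$ data and Gaussian errors of variance $\sigma^2$, under an arbitrary family of log-concave priors. Total-variation, $\ell_1$ and positivity constraints are included. First, we prove that when the true field is drawn from a member of the family, the expected squared error of the data predicted by ABIC exceeds that of an oracle knowing the true prior by at most $K\sigma^2\Lambda\ln(e+N/\Lambda)$. Here $K$ is a universal constant, and the complexity $\Lambda$ is, for weighted convex penalties, the number of hyperparameters times a logarithm. The kernel is arbitrary, and the hyperparameters need not be identifiable. Corresponding bounds hold for the fully Bayesian mean, the posterior covariance, misspecified priors and unknown $\sigma^2$. Second, we show that no estimator improves this order for all families, so the logarithm is the exact price of convexity without Gaussianity. Third, we construct a nonlinear inversion with one hyperparameter in which ABIC doubles the true misfit while the fully Bayesian mean remains optimal. The main tool is an inequality showing that, for log-concave priors in any dimension, the value of the marginal likelihood controls its gradient with respect to the data.

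## 1 INTRODUCTION

Geophysical inversions stabilise their solutions with priors, whose weights are rarely known in advance. ABIC selects these hyperparameters by maximising their marginal likelihood (Akaike 1980; Yabuki & Matsu'ura 1992). The fully Bayesian inversion instead treats them as random variables. One motivation for the latter is the use of non-Gaussian priors, such as the positivity of fault slip (Fukuda & Johnson 2008).

Sato et al. (2022) asked how the resulting joint posterior should be reduced. In the linear Gaussian problem with two hyperparameters, they found that its peak degenerates as the model is refined. The ABIC estimate, by contrast, approaches the posterior mean, and in their synthetic tests it tracked the hyperparameter that minimises the true misfit. Their analysis uses the closed form of the Gaussian marginal likelihood. They left open non-Gaussian and nonlinear problems, many hyperparameters, and hyperparameters that enter the kernel.

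The statistical literature answers these questions only in part. Empirical and hierarchical Bayes are known to merge in regular asymptotic regimes (Petrone et al. 2014). They attain adaptive contraction rates, up to multiplicative factors, for particular priors (Knapik et al. 2016; Rousseau & Szabó 2017; Giordano & Szabó 2026). For regression with independent coefficients, guarantees for likelihood-based methods rest on assumptions about the design (Lee & Deb 2026; see the review in Fan et al. 2026). For general convex penalties, the marginal likelihood can be maximised by a convergent algorithm (Vidal et al. 2020; De Bortoli et al. 2020), but that theory does not bound the error of the resulting estimate.

The difficulty is that ABIC compares values of the data density, whereas the estimate is determined by its gradient. Inequalities between the two are central to empirical Bayes theory (Jiang & Zhang 2009; Saha & Guntuboyina 2020), and sharp one-dimensional versions were obtained by Chen & Wu (2026). These results are designed for many independent samples of fixed dimension. An inversion provides one sample of very high dimension. The identity of Verdú (2010) holds in every dimension, but it controls the error only after integration over noise levels.

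This study proves the required inequality for log-concave priors, at a given noise level and with universal constants. We first set up the problem (§2) and state the accuracy of the reductions, together with its limits (§3). We then derive the inequality (§4). The longer calculations are in the appendices.

## 2 FRAMEWORK

### 2.1 Fully Bayesian inversion with convex priors

After whitening the errors, the observation equation is
$$
\mathbf d=\mathbf x+\mathbf e,\qquad \mathbf x=\mathbf H\mathbf a,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}
$$
with data $\mathbf d\in\mathbb R^N$ and model parameters $\mathbf a\in\mathbb R^M$. We call $\mathbf x$ the predicted data. The variance $\sigma^2$ is known until §3.3.

For each hyperparameter value $\theta$, the prior $P(\mathbf a|\theta)$ is a log-concave probability distribution, and $\mathbf H$ may also depend on $\theta$. The induced law $\mu_\theta$ of $\mathbf x$ is then log-concave (Prékopa 1973). We allow it to be supported on an affine subspace.

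The main example has a fixed $\mathbf H$ and the Gibbs prior
$$
P(\mathbf a|\theta)=\frac{e^{-V_\theta(\mathbf a)}}{Z(\theta)},\qquad V_\theta=V_{\rm c}+\sum_{i=1}^k\theta_iV_i,\qquad k\le M.\tag{2}
$$
The cost functions $V_{\rm c},V_1,\dots,V_k$ are convex, non-negative and zero at the origin. The term $V_{\rm c}$ may take the value $+\infty$ to express constraints. Each $\ln\theta_i$ ranges over an interval of length $L$.

A prior that is flat along a fixed subspace, as for a rank-deficient smoothing operator, is handled by projecting out the image of that subspace under $\mathbf H$. The posterior of the removed components of $\mathbf x$ does not depend on $\theta$.

Let $p_\theta(\mathbf d)$ be the marginal likelihood. Let $\mathbf m_\theta$ and $\mathbf C_\theta$ be the mean and covariance of $\mathbf x$ given $\mathbf d$ and $\theta$. Differentiation with respect to $\mathbf d$ gives
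$$
\mathbf m_\theta=\mathbf d+\sigma^2\nabla\ln p_\theta,\qquad \mathbf C_\theta=\sigma^2\mathbf I+\sigma^4\nabla^2\ln p_\theta.\tag{3}
$$

### 2.2 Candidates of reduction and a measure of accuracy

Let $\hat\theta$ maximise $p_\theta(\mathbf d)$. For a hyperprior $\pi$, put $p_\pi=\int p_\theta\,\pi(d\theta)$, and let $w(d\theta)=p_\theta\,\pi(d\theta)/p_\pi$ be the marginal posterior of the hyperparameters. We compare the ABIC point estimate with the fully Bayesian mean (expected a posteriori, EAP):
$$
\hat{\mathbf x}_{\rm ABIC}=\mathbf m_{\hat\theta},\qquad \hat{\mathbf x}_{\rm EAP}=\int\mathbf m_\theta\,w(d\theta).\tag{4}
$$

The true $\mathbf x$ is drawn from a log-concave law $\mu_0$, which need not belong to the family. The symbols $p_0,\mathbf m_0,\mathbf C_0$ refer to $\mu_0$, and probabilities and expectations refer to the data it generates.

Following Sato et al. (2022), we measure accuracy by the true misfit on receivers, $\mathrm{TMR}(\hat{\mathbf x})=|\hat{\mathbf x}-\mathbf x|^2$. No estimator has a smaller expected TMR than the oracle $\mathbf m_0$. The excess is the regret
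$$
\mathrm{Reg}(\hat{\mathbf x}):=\mathbb E\,\mathrm{TMR}(\hat{\mathbf x})-\mathbb E\,\mathrm{TMR}(\mathbf m_0)=\mathbb E|\hat{\mathbf x}-\mathbf m_0|^2.\tag{5}
$$

Below, $\|\cdot\|$ is the Frobenius norm, KL is the Kullback–Leibler divergence and $t_+=\max(t,0)$. The letters $K$ and $c$ denote positive universal constants whose values may change between occurrences.

### 2.3 Complexity of a family of priors

We use a one-sided form of bracketing entropy (cf. Wong & Shen 1995). A family has *complexity at most* $\Lambda$ if there are log-concave probability measures $\nu_1,\dots,\nu_J$ and a number $\eta\ge0$ such that
$$
\text{every }\mu_\theta\le e^\eta\nu_j\text{ for some }j,\qquad 1+\eta+\ln J\le\Lambda.\tag{6}
$$

A grid of $J$ hyperparameter values has $\Lambda=1+\ln J$. This covers a grid search over a dip angle in $\mathbf H$ (Fukahata & Wright 2008). The continuous family (2) has
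$$
\Lambda=3k\ln(e+ML/k),\tag{7}
$$
whatever the kernel and the cost functions are (Appendix B). For a single scale parameter of a symmetric prior, $M$ may be replaced by $N$, so the complexity stays bounded as the discretisation is refined. Throughout,
$$
\ell:=\ln(e+N/\Lambda).
$$

## 3 ACCURACY OF THE REDUCTIONS

### 3.1 The marginal likelihood controls the estimate

Let $\Delta_\theta=[\ln p_0(\mathbf d)-\ln p_\theta(\mathbf d)]_+$ be the amount by which the log marginal likelihood at $\theta$ falls short of that of the true prior.

**Theorem 1.** *Consider log-concave priors of complexity at most $\Lambda$. For every $u\ge0$, with probability at least $1-4e^{-u}$, all $\theta$ simultaneously satisfy*
$$
|\mathbf m_\theta-\mathbf m_0|^2\le K\sigma^2\,\ell\,(\Lambda+u+\Delta_\theta),\tag{8}
$$
$$
\|\mathbf C_\theta-\mathbf C_0\|^2\le K\sigma^4\,\ell^2\,(\Lambda+u+\Delta_\theta).\tag{9}
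$$

The marginal likelihood may be flat or multimodal. Any $\theta$ that nearly maximises it yields nearly the right estimate and error bars, even when $\theta$ itself is far from the true value.

### 3.2 ABIC and the posterior mean

Let $S=\int|\mathbf m_\theta-\hat{\mathbf x}_{\rm EAP}|^2w(d\theta)$. This is the part of the posterior variance of $\mathbf x$ that is due to uncertainty in the hyperparameters.

**Corollary 1.** *With $D_*=\inf_\theta\mathrm{KL}(p_0\|p_\theta)$,*
$$
\mathrm{Reg}(\hat{\mathbf x}_{\rm ABIC})\le K\sigma^2\ell\,(\Lambda+D_*),\qquad 
\mathbb E\|\mathbf C_{\hat\theta}-\mathbf C_0\|^2\le K\sigma^4\ell^2(\Lambda+D_*),\tag{10}
$$
$$
\mathrm{Reg}(\hat{\mathbf x}_{\rm EAP})+\mathbb ES\le K\sigma^2\ell\,[\Lambda+\mathrm{KL}(p_0\|p_\pi)].\tag{11}
$$

If the true prior belongs to the family, then $D_*=0$. The regret of ABIC per datum then vanishes whenever $\Lambda=o(N)$.

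**Corollary 2.** *Suppose that the true prior belongs to the family, and let $\hat{\mathbf x}$ be either estimate in (4).*

*(i) For the Gibbs family (2), with $\pi$ uniform in the $\ln\theta_i$,*
$$
\mathrm{Reg}(\hat{\mathbf x})\le K\sigma^2\,k\,\ln(e+ML/k)\,\ln(e+N/k).\tag{12}
$$

*(ii) For a grid of $J$ values, with $\pi$ uniform,*
$$
\mathbb E\,\mathrm{TMR}(\hat{\mathbf x})\le\mathbb E\min_\theta\mathrm{TMR}(\mathbf m_\theta)+K\sigma^2\ln(eJ)\ln(e+N).\tag{13}
$$

The minimum in (13) is the min. TMR benchmark of Sato et al. (2022), which chooses $\theta$ after seeing the true field. By (5), eq. (12) also bounds $\mathbb E|\hat{\mathbf x}_{\rm ABIC}-\hat{\mathbf x}_{\rm EAP}|^2$. For comparison, the misfit of the oracle can itself be of order $N\sigma^2$.

### 3.3 Unknown error variance

Now let $\sigma\in[\sigma_-,\sigma_+]$ be a further hyperparameter, and let $\sigma_0$ be the true value. An additional error is unavoidable. For example, with $\mathbf H=\mathbf I$ and prior $\mathcal N(\mathbf 0,\rho^2\mathbf I)$, the data determine only $\sigma^2+\rho^2$.

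This ambiguity is measured by the data resolution matrix $\mathbf R=\mathbf C/\sigma^2$. Call its $\lceil N/2\rceil$-th smallest eigenvalue its median. Let $r$ be the larger of the medians of $\mathbf R_{\theta,\sigma}$ and $\mathbf R_0$. A median is at most $2\,\mathrm{Tr}\,\mathbf R/N$, and it is zero if $\operatorname{rank}\mathbf H\le N/2$.

**Theorem 2.** *Put*
$$
T=\Lambda+1+\ln N+\ln[1+\log_2(\sigma_+/\sigma_-)]+u+\Delta_{\theta,\sigma},\qquad \bar\varepsilon=r+K\ell\sqrt{T/N}.
$$
*With probability at least $1-4e^{-u}$, every $(\theta,\sigma)$ with $\bar\varepsilon\le1/2$ satisfies*
$$
|\sigma^2/\sigma_0^2-1|\le2\bar\varepsilon,\qquad 
|\mathbf m_{\theta,\sigma}-\mathbf m_0|\le K\sigma_0\sqrt{\ell T}+2\bar\varepsilon\,|\mathbf d-\mathbf m_0|.\tag{14}
$$

The proof is in Appendix C. Since $\mathbb E|\mathbf d-\mathbf m_0|^2\le N\sigma_0^2$, the squared distance from the oracle is of order $\sigma_0^2(\ell^2T+Nr^2)$.

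### 3.4 Limits of the reductions

The order in (10) cannot be improved by any method.

**Theorem 3.** *For $1\le k\le N$ and $\mathbf H=\mathbf I$, there is a family of $2^k$ log-concave priors such that every estimator has*
$$
\mathrm{Reg}(\hat{\mathbf x})\ge c\,\sigma^2k\ln(e+N/k)\tag{15}
$$
*under at least one of them.*

The proof is in Appendix D. For $2\le\Lambda\le N$, the worst minimax regret over families of complexity $\Lambda$ is therefore of exact order $\sigma^2\Lambda\ln(e+N/\Lambda)$, and ABIC attains this order.

Convexity cannot be dropped. In a nonlinear inversion, $\mathbf x=\mathbf F_\theta(\mathbf a)$ need not be log-concave even when $\mathbf a$ is Gaussian.

**Theorem 4.** *There are inversions $\mathbf d=\mathbf F_\theta(\mathbf a)+\mathbf e$, with independent $\mathbf a,\mathbf e\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and a uniform hyperprior on $\theta\in\{0,1,\dots,\lceil N^{3/4}\rceil\}$, with the following property. If the true value is $\theta=0$, then in probability as $N\to\infty$,*
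$$
\frac{\mathrm{TMR}(\mathbf m_0)}N\to\frac12,\qquad
\frac{\mathrm{TMR}(\hat{\mathbf x}_{\rm EAP})}N\to\frac12,\qquad
\frac{\mathrm{TMR}(\hat{\mathbf x}_{\rm ABIC})}N\to1.\tag{16}
$$

The proof is in Appendix E.

## 4 STATISTICAL PROPERTIES OF THE MARGINAL LIKELIHOOD

We rescale to $\sigma=1$ and write $\varphi_\tau$ for the density of $\mathcal N(\mathbf 0,\tau\mathbf I)$.

### 4.1 Conditional posteriors

A probability measure is $s$-strongly log-concave if its density on some affine subspace is $e^{-s|\mathbf x|^2/2}$ times a log-concave function. We use three standard properties of such a measure $\rho$ (Brascamp & Lieb 1976; Otto & Villani 2000; Bakry et al. 2014).

- **(F1)** $\operatorname{Var}_\rho g\le s^{-1}\mathbb E_\rho|\nabla g|^2$.
- **(F2)** If $g$ is $A$-Lipschitz, then $\mathbb E_\rho e^{g-\mathbb E_\rho g}\le e^{A^2/2s}$. Hence $\rho(g-\mathbb E_\rho g>At)\le e^{-st^2/2}$ for $t\geq 0$.
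- **(F3)** The quadratic Wasserstein distance satisfies $W_2^2(\rho',\rho)\le2s^{-1}\mathrm{KL}(\rho'\|\rho)$.

For a log-concave probability measure $\mu$ and $s>0$, define
$$
\psi(s,\mathbf y)=\ln\int e^{\mathbf x\cdot\mathbf y-s|\mathbf x|^2/2}\mu(d\mathbf x),\qquad 
\mu_{s,\mathbf y}(d\mathbf x)=e^{\mathbf x\cdot\mathbf y-s|\mathbf x|^2/2-\psi(s,\mathbf y)}\mu(d\mathbf x).
$$
The measure $\mu_{s,\mathbf y}$ is $s$-strongly log-concave, with mean $\mathbf m=\nabla\psi$ and covariance $\mathbf C=\nabla^2\psi$. At $s=1$ it is the posterior given $\mathbf d=\mathbf y$, and the marginal likelihood is $p=e^{\psi(1,\cdot)}\varphi_1$.

For $s\ge1$ and every vector $\mathbf h$,
$$
\mathbf 0\preceq\mathbf C\preceq\mathbf I,\qquad\|\nabla^3\psi[\mathbf h]\|\le2|\mathbf h|.\tag{17}
$$
The first bound is (F1). For the second, let $\mathbf A$ be a symmetric matrix. The inner product of $\mathbf A$ with $\nabla^3\psi[\mathbf h]$ is the covariance of $\mathbf h\cdot\mathbf x$ and $(\mathbf x-\mathbf m)^{\rm T}\mathbf A(\mathbf x-\mathbf m)$. By (F1), their variances are at most $|\mathbf h|^2$ and $4\,\mathrm{Tr}(\mathbf{ACA})\le4\|\mathbf A\|^2$.

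Let $\nu$ be a second log-concave probability measure, with corresponding quantities $\tilde\psi,\tilde{\mathbf m},\tilde{\mathbf C}$ and marginal likelihood $q$. Put
$$
f=\tilde\psi-\psi,\qquad\mathbf v=\nabla f=\tilde{\mathbf m}-\mathbf m,\qquad\mathbf B=\nabla^2f=\tilde{\mathbf C}-\mathbf C.
$$
Unless stated otherwise $s=1$, so that $f=\ln(q/p)$. By (17), $-\mathbf I\preceq\mathbf B\preceq\mathbf I$, the function $|\mathbf v|$ is 1-Lipschitz, and $\|\mathbf B\|$ is 4-Lipschitz.

### 4.2 Likelihood ratio, gradient and curvature

The first lemma says that $q$ can seldom compete with $p$ where $|\mathbf v|$ is large, unless $\|\mathbf B\|$ is also large. It uses a change of variables of the kind familiar from Ramer (1974).

**Lemma 1.** *For $0<t\le1/2$,*
$$
\int\exp\Big(\tfrac12f+\tfrac14t|\mathbf v|^2-t^2\|\mathbf B\|^2\Big)\,p\,d\mathbf y\le1.\tag{18}
$$

*Proof.* The maps $\mathbf y\mapsto\mathbf y\pm t\mathbf v(\mathbf y)$ are diffeomorphisms of $\mathbb R^N$, because $t\mathbf v$ is a smooth contraction. Hence $p(\mathbf y-t\mathbf v)\det(\mathbf I-t\mathbf B)$ and $q(\mathbf y+t\mathbf v)\det(\mathbf I+t\mathbf B)$ are probability densities. By the Cauchy–Schwarz inequality, their geometric mean has integral at most one.

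The Hessians of $\ln p$ and $\ln q$ are at least $-\mathbf I$, and $\nabla\ln q-\nabla\ln p=\mathbf v$. Therefore
$$
\ln p(\mathbf y-t\mathbf v)+\ln q(\mathbf y+t\mathbf v)\ge\ln p(\mathbf y)+\ln q(\mathbf y)+(t-t^2)|\mathbf v|^2.
$$
Also $\ln\det(\mathbf I-t^2\mathbf B^2)\ge-\frac43t^2\|\mathbf B\|^2$. Since $\sqrt{pq}=e^{f/2}p$ and $t-t^2\ge t/2$, eq. (18) follows. ∎

The trivial bound $\|\mathbf B\|^2\le N$ would leave a power of $N$ in the regret. The second lemma shows that $\|\mathbf B\|^2$ is on average only logarithmically larger than $|\mathbf v|^2$. For $\mathbf z\in\mathbb R^N$ and $s>1/2$, define
$$
\rho_s(\mathbf y|\mathbf z)=e^{\psi(s,\mathbf y)-\psi(1/2,\mathbf z)}\varphi_{s-1/2}(\mathbf y-\mathbf z).\tag{19}
$$
This is the density of $\mathbf z+(s-\frac12)\mathbf x+(s-\frac12)^{1/2}\mathbf g$, where $\mathbf x\sim\mu_{1/2,\mathbf z}$ and $\mathbf g$ is an independent standard Gaussian vector.

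**Lemma 2.** *For $\nu\ne\mu$ and every $\mathbf z$, the integrals $I_1=\int|\mathbf v|^2\rho_1\,d\mathbf y$ and $I_2=\int\|\mathbf B\|^2\rho_1\,d\mathbf y$ satisfy*
$$
I_2\le K_1I_1\ln(e+N/I_1),\qquad K_1=4e^8.\tag{20}
$$

The proof is in Appendix A. It follows the ratio $I_2/I_1$ as the precision $s$ increases, along the stochastic localisation of Eldan (2013). The method is logarithmic convexity (Agmon & Nirenberg 1967). Its closest precedent is Theorem 2.4 of Klartag & Putterman (2021), on the Rayleigh quotient of one function evolving linearly under one log-concave measure. Here the evolution couples two measures and is nonlinear.

### 4.3 Comparison of two priors

**Proposition 1.** *Let $\mathbf d\sim p$, $\lambda\ge1$, $u\ge0$ and $\ell_\lambda=\ln(e+N/\lambda)$. With probability at least $1-4e^{-u}$,*
$$
f\le u,\qquad|\mathbf v|^2\le K\ell_\lambda[\lambda+u+(-f)_+],\qquad\|\mathbf B\|^2\le K\ell_\lambda^2[\lambda+u+(-f)_+].\tag{21}
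$$

*Proof.* Assume $\nu\ne\mu$. Draw $\mathbf z$ from the probability density $e^{\psi(1/2,\cdot)}\varphi_{1/2}$, and then draw $\mathbf d$ from $\rho_1(\cdot|\mathbf z)$. Since $\varphi_{1/2}*\varphi_{1/2}=\varphi_1$, the vector $\mathbf d$ has density $p$. Given $\mathbf z$, it is 1-strongly log-concave, because $-\nabla^2\ln\rho_1=2\mathbf I-\mathbf C\succeq\mathbf I$.

Put $\alpha=\mathbb E(|\mathbf v|\mid\mathbf z)$, $\beta=\mathbb E(\|\mathbf B\|\mid\mathbf z)$ and
$$
\zeta=\max\Big\{\tfrac12(\alpha-|\mathbf v|)_+^2,\ \tfrac1{32}(\|\mathbf B\|-\beta)_+^2\Big\}.
$$
By (F2), $\Pr(\zeta>u)\le2e^{-u}$. By (F1),
$$
I_1\le\alpha^2+1\le2|\mathbf v|^2+4\zeta+1.
$$
The function $t\ln(e+N/t)$ is increasing, so Lemma 2 gives $\beta^2\le I_2\le K_1(I_1+\lambda)\ell_\lambda$. Hence, with $K_2=8K_1+64$,
$$
\|\mathbf B\|^2\le2\beta^2+64\zeta\le K_2\ell_\lambda(|\mathbf v|^2+\zeta+\lambda).\tag{22}
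$$

Take $t=1/(8K_2\ell_\lambda)$ in Lemma 1. Equation (22) yields
$$
\mathbb E\exp\Big[\tfrac12f+\tfrac18t(|\mathbf v|^2-\zeta-\lambda)\Big]\le1.
$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$
|\mathbf v|^2\le\zeta+\lambda+64K_2\ell_\lambda(u-f/2).
$$
Finally, $\Pr(f>u)\le e^{-u}$ because $\mathbb Ee^f=1$. Intersecting these events with $\{\zeta\le u\}$ and using (22) again proves (21). ∎

### 4.4 From two priors to a family

*Proof of Theorem 1.* Apply Proposition 1 to $\mu=\mu_0$ and each $\nu_j$ in (6), with $\lambda=\Lambda$ and with $u+\ln J$ in place of $u$. All $J$ conclusions hold together with probability at least $1-4e^{-u}$. Let $q_j,\tilde{\mathbf m}_j,\tilde{\mathbf C}_j$ refer to $\nu_j$, and put $f_j=\ln(q_j/p_0)$.

Fix $\theta$ and choose $j$ with $\mu_\theta\le e^\eta\nu_j$. Then $p_\theta\le e^\eta q_j$, so $(-f_j)_+\le\eta+\Delta_\theta$. Thus (8) and (9) hold with $\tilde{\mathbf m}_j,\tilde{\mathbf C}_j$ in place of $\mathbf m_\theta,\mathbf C_\theta$.

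It remains to compare the posteriors under $\mu_\theta$ and $\nu_j$. The density of the first relative to the second is at most $e^\eta q_j(\mathbf d)/p_\theta(\mathbf d)$. By (F3),
$$
W_2^2\le2(\eta+f_j+\Delta_\theta)\le2(\Lambda+u+\Delta_\theta).
$$
Clearly $|\mathbf m_\theta-\tilde{\mathbf m}_j|\le W_2$.

For the covariances, let $\mathbf X,\mathbf X'$ be the centred versions of an optimal coupling, and put $\mathbf U=\mathbf X-\mathbf X'$. Then
$$
\mathbf C_\theta-\tilde{\mathbf C}_j=\mathbb E\,\mathbf U\mathbf X^{\rm T}+\mathbb E\,\mathbf X'\mathbf U^{\rm T}.
$$
Both covariances are at most $\mathbf I$, so each term has norm at most $(\mathbb E|\mathbf U|^2)^{1/2}\le W_2$. The triangle inequality completes the proof. ∎

*Proof of Corollary 1.* Let $\xi$ be the least $u\ge0$ for which (8) and (9) hold for all $\theta$. Theorem 1 gives $\mathbb E\xi\le3$. Since $(\ln t)_+\le t$, every density $q$ satisfies
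$$
\mathbb E[\ln(p_0/q)]_+\le\mathrm{KL}(p_0\|q)+1.\tag{23}
$$
Now (10) follows from $\Delta_{\hat\theta}\le\Delta_\theta$, which holds for every $\theta$.

For (11), integrate (8) against $w$. The left side becomes $|\hat{\mathbf x}_{\rm EAP}-\mathbf m_0|^2+S$. On the right side,
$$
\int\Delta_\theta\,w(d\theta)\le[\ln(p_0/p_\pi)]_++\int\frac{p_\pi}{p_\theta}\,w(d\theta)=[\ln(p_0/p_\pi)]_++1,
$$
and (23) applies. ∎

*Proof of Corollary 2.* Part (i) follows from (7) and the bound $\mathrm{KL}(p_0\|p_\pi)\le2\Lambda$ of Appendix B.

For part (ii), $\mathrm{KL}(p_0\|p_\pi)\le\ln J$. With $\boldsymbol\delta_\theta=\mathbf m_\theta-\mathbf m_0$, put
$$
G_\theta=\mathrm{TMR}(\mathbf m_0)-\mathrm{TMR}(\mathbf m_\theta)=2\boldsymbol\delta_\theta\cdot(\mathbf x-\mathbf m_0)-|\boldsymbol\delta_\theta|^2.
$$
Applying (F2) to the true posterior gives $\mathbb Ee^{G_\theta/2}\le1$. Jensen's inequality then gives $\mathbb E\max_\theta G_\theta\le2\ln J$, which we add to the regret bound. ∎

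Proposition 1 also yields a reverse logarithmic Sobolev inequality. For $D=\mathrm{KL}(p\|q)>0$,
$$
\int|\nabla\ln p-\nabla\ln q|^2\,p\,d\mathbf y\le KD\ln(e+N/D).\tag{24}
$$
To see this, apply (21) to the $n$-fold products of $\mu$ and $\nu$ with $\lambda=nD\ge1$. Take expectations using (23), divide by $n$ and let $n\to\infty$.

## 5 DISCUSSION AND CONCLUSIONS

The success of ABIC observed by Sato et al. (2022) is a consequence of convexity and does not need the Gaussian closed form. With any kernel and any convex penalties, ABIC loses at most a polylogarithmic amount per hyperparameter against the best possible estimator. The variance it ignores by fixing the hyperparameters obeys the same bound. When $M=O(N)$ and $L=O(1)$, the loss per datum vanishes for any $k=o(N)$.

For nonlinear problems, the two ways of using the marginal posterior of the hyperparameters must be distinguished. In Theorem 4, the maximiser selects a model in which a single point happens to fit the noise. That model carries little posterior mass, so averaging over the hyperparameter removes its effect.

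The results have four limitations.

1. They concern the predicted data. They transfer to the model parameters when $\mathbf H$ is fixed and well conditioned, but they give no control on its null space.
2. They average over a true field drawn from a log-concave prior. For a fixed smooth field, marginal-likelihood tuning can be suboptimal (Wahba 1985).
3. Optimality is shown for the dependence on $\Lambda$ and $N$ in the regret. We do not claim that the factor $\ln(e+ML/k)$ in (12), the factor $\ell^2$ in §3.3 or the constants are optimal.
4. We have not addressed the cost of computing either reduction.

## APPENDIX A: PROOF OF LEMMA 2

Fix $\mathbf z$ and let $s\in[1,2]$. Define
$$
I_1(s)=\int|\mathbf v|^2\rho_s,\qquad I_2(s)=\int\|\mathbf B\|^2\rho_s,\qquad I_3(s)=\int\sum_{i,j,l}(\partial_lB_{ij})^2\rho_s.
$$
If $I_1(s)=0$, then $f(s,\cdot)$ is constant, and uniqueness of the Laplace transform gives $\nu=\mu$. Hence $I_1>0$.

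The spatial derivatives of $\psi$ and $\tilde\psi$ of order at least two are cumulants of 1-strongly log-concave measures. They are therefore bounded uniformly in $(s,\mathbf y)$. The first derivatives grow at most linearly, and $\rho_s$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

**Evolution.** Both $e^\psi$ and $e^{\tilde\psi}$ solve $\partial_sh=-\frac12\Delta h$, where $\Delta$ is the Laplacian in $\mathbf y$. By (19), $\partial_s\rho_s=\frac12\Delta\rho_s-\nabla\cdot(\rho_s\mathbf m)$. Thus
$$
\frac d{ds}\int g\,\rho_s=\int(\mathcal Gg)\,\rho_s,\qquad\mathcal G=\partial_s+\tfrac12\Delta+\mathbf m\cdot\nabla.
$$
Subtracting the equations for $\tilde\psi$ and $\psi$ gives $\mathcal Gf=-\frac12|\mathbf v|^2$. We differentiate this twice, using $\nabla\mathcal Gg=\mathcal G\nabla g+\mathbf C\nabla g$:
$$
\mathcal G\mathbf v=-\tilde{\mathbf C}\mathbf v,\qquad\mathcal G\mathbf B=-\mathbf B\mathbf C-\tilde{\mathbf C}\mathbf B-\nabla^3\tilde\psi[\mathbf v].
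$$
Since $\mathcal G(g^2)=2g\,\mathcal Gg+|\nabla g|^2$, the bounds (17) imply
$$
I_2-2I_1\le I_1'\le I_2,\tag{A.1}
$$
$$
I_2'\ge I_3-4I_2-4\sqrt{I_1I_2}\ge I_3-6I_2-2I_1.\tag{A.2}
$$

**Interpolation.** Let $\mathcal L=\Delta+\nabla\ln\rho_s\cdot\nabla$. We have $-\nabla^2\ln\rho_s=(s-\frac12)^{-1}\mathbf I-\mathbf C\preceq2\mathbf I$. Integration by parts gives Bochner's identity
$$
\int(\mathcal Lg)^2\rho_s=\int\big[\|\nabla^2g\|^2-\nabla g\cdot(\nabla^2\ln\rho_s)\nabla g\big]\rho_s.
$$
Hence $\sum_i\int(\mathcal Lv_i)^2\rho_s\le I_3+2I_2$. Also $I_2=-\sum_i\int v_i(\mathcal Lv_i)\rho_s$. By the Cauchy–Schwarz inequality,
$$
I_2^2\le I_1(I_3+2I_2).\tag{A.3}
$$

**The ratio $Q=I_2/I_1$.** Equations (A.1)–(A.3) give
$$
Q'=\frac{I_2'}{I_1}-Q\frac{I_1'}{I_1}\ge(Q^2-2Q)-6Q-2-Q^2\ge-8(Q+1).
$$
The cancellation of $Q^2$ is the essential point. It follows that $Q(s)+1\ge e^{-8}Q(1)$ on $[1,2]$. By (A.1), $(\ln I_1)'\ge Q-2\ge e^{-8}Q(1)-3$.

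On the other hand, $I_1'\le I_2\le N$, so $I_1(2)\le I_1(1)+N$. Integrating over $[1,2]$ gives
$$
e^{-8}Q(1)\le3+\ln\frac{I_1(2)}{I_1(1)}\le4\ln\Big(e+\frac N{I_1(1)}\Big),
$$
which is (20). ∎

## APPENDIX B: COMPLEXITY OF GIBBS PRIORS

A convex $V$ with $V(\mathbf 0)=0$ satisfies $tV(\mathbf a)\le V(t\mathbf a)$ for $t\ge1$. Hence
$$
\int e^{-tV}d\mathbf a\ge t^{-M}\int e^{-V}d\mathbf a.\tag{B.1}
$$
Differentiating at $t=1$ recovers the known fact that the mean of $V$ under its Gibbs distribution is at most $M$.

Take $t=e^{k/M}$. Divide the range of $\ln\theta$ into $J=\lceil ML/k\rceil^k$ equal cubes of side at most $k/M$. If $\theta'$ is the lower corner of the cube containing $\theta$, then $V_{\theta'}\le V_\theta\le tV_{\theta'}$. By (B.1), $Z(\theta)\ge t^{-M}Z(\theta')$, so
$$
P(\mathbf a|\theta)\le e^kP(\mathbf a|\theta').
$$
This domination is preserved by $\mathbf H$. Thus (6) holds with $\eta=k$, which proves (7).

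Let $\theta_0$ be the true value, and let $\theta$ lie in the same cube. Then $V_\theta\le tV_{\theta_0}$ and $V_{\theta_0}\le tV_\theta$. The divergence of $P(\mathbf a|\theta)$ from the true prior is therefore
$$
\mathbb E(V_\theta-V_{\theta_0})+\ln\frac{Z(\theta)}{Z(\theta_0)}\le(t-1)M+M\ln t\le3k.
$$
The cube has hyperprior mass $1/J$. Data processing and the convexity of KL give $\mathrm{KL}(p_0\|p_\pi)\le\ln J+3k\le2\Lambda$.

Finally, suppose that $\mathbf a=\theta\mathbf b$ for a scalar $\theta>0$ and a symmetric log-concave $\mathbf b$. The density of $\mathbf{Hb}$ lives on a subspace of dimension at most $N$ and is non-increasing along rays. Hence $\mu_\theta\le(\theta'/\theta)^N\mu_{\theta'}$ for $\theta'\ge\theta$. A mesh $1/N$ in $\ln\theta$ gives $\Lambda=2+\ln\lceil NL\rceil$.

## APPENDIX C: PROOF OF THEOREM 2

Cover $[\sigma_-,\sigma_+]$ by at most $1+\log_2(\sigma_+/\sigma_-)$ intervals $[b,2b)$. On one such interval, put $\kappa=\min(b,\sigma_0)/2$. We regard $\kappa^2$ as the error variance and absorb the remaining error into the priors. The candidates become $\mu_\theta*\varphi_{\tau^2}$, with $\tau^2=\sigma^2-\kappa^2$, and the true prior becomes $\mu_0*\varphi_{\sigma_0^2-\kappa^2}$. All are log-concave, and all marginal likelihoods are unchanged.

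The values of $\ln\tau$ lie in an interval of length less than one. Also $\varphi_{\tau^2}\le e\,\varphi_{\tau'^2}$ whenever $\tau\le\tau'\le e^{1/N}\tau$. The enlarged family therefore has complexity at most $\Lambda+1+\ln N$.

Put $f=\ln(p_{\theta,\sigma}/p_0)$ and $\sigma_1=\min(\sigma,\sigma_0)\le4\kappa$. Theorem 1, eq. (3) and a union bound over the intervals give, with probability at least $1-4e^{-u}$ and for all $(\theta,\sigma)$,
$$
\sigma_1^2|\nabla f|^2\le K\ell T,\qquad\sigma_1^4\|\nabla^2f\|^2\le K\ell^2T.\tag{C.1}
$$

Label the original candidate and true models 1 and 2 so that $\sigma_1\le\sigma_2$, and put $\varepsilon=1-\sigma_1^2/\sigma_2^2$. By (3),
$$
\sigma_1^2\nabla^2\ln(p_2/p_1)=\varepsilon\mathbf I-\mathbf R_1+(1-\varepsilon)\mathbf R_2\succeq\varepsilon\mathbf I-\mathbf R_1.
$$
This matrix has at least $N/2$ eigenvalues not less than $\varepsilon-r$. Equation (C.1) gives $\frac N2(\varepsilon-r)_+^2\le K\ell^2T$, so $\varepsilon\le\bar\varepsilon$.

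If $\bar\varepsilon\le1/2$, then $|\sigma^2/\sigma_0^2-1|\le2\bar\varepsilon$ and $\sigma^2/\sigma_1\le2\sigma_0$. The second bound in (14) now follows from (C.1) and
$$
\mathbf m_{\theta,\sigma}-\mathbf m_0=\sigma^2\nabla f+(\sigma^2/\sigma_0^2-1)(\mathbf m_0-\mathbf d).\qquad∎
$$

## APPENDIX D: PROOF OF THEOREM 3

We use the standard method of independent two-point perturbations. Take $\sigma=1$ and $n=\lfloor N/k\rfloor$. For $\omega\ge1$, consider the densities on $\mathbb R$
$$
\mu_\pm(x)=\varphi_1(x)\Big(1\pm\frac{\sin\omega x}{4\omega^2}\Big).
$$
They are log-concave, since $(\ln\mu_\pm)''\le-1+\frac13$. Their marginal likelihoods are
$$
\varphi_2(y)\,[1\pm\delta\sin(\omega y/2)],\qquad\delta=\delta(\omega)=\frac{e^{-\omega^2/4}}{4\omega^2}.
$$
By (3), their posterior means satisfy $|m_+-m_-|\ge\delta\omega|\cos(\omega y/2)|$.

Choose $\omega\ge1$ so that $n\delta^2=\delta(1)^2=e^{-1/2}/16$. Then $\ln n=\frac12(\omega^2-1)+2\ln\omega^2$, so $\omega^2\ge c\ln(e+N/k)$.

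Form $k$ blocks of $n$ coordinates. Within each block, the coordinates are independent with the common law $\mu_+$ or $\mu_-$. Any remaining coordinates are standard Gaussian. This defines $2^k$ priors.

Give the blocks independent uniform signs, and let $P_\pm$ be the data densities of one block. The average regret of any estimator on that block is at least the expected posterior variance of $\mathbf m_\pm$, namely
$$
\int\frac{P_+P_-}{2(P_++P_-)}|\mathbf m_+-\mathbf m_-|^2\ge\frac14\int\min(P_+,P_-)\,|\mathbf m_+-\mathbf m_-|^2.\tag{D.1}
$$

Under the reference density $P_{\rm ref}=\prod_i\varphi_2(y_i)$, each ratio $P_\pm/P_{\rm ref}$ has mean one and variance at most $e^{n\delta^2}-1<0.04$. By Chebyshev's inequality, both ratios are at least $1/2$ outside a set of probability at most $0.32$. The variable $n^{-1}\sum_i\cos^2(\omega y_i/2)$ lies in $[0,1]$ and has mean at least $1/2$ under $P_{\rm ref}$.

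Thus (D.1) is at least $\frac18(0.5-0.32)\,n\delta^2\omega^2\ge c\,\omega^2$. Summing over the blocks proves (15). ∎

## APPENDIX E: PROOF OF THEOREM 4

The construction is a random code at capacity, closely related to the random energy model (Derrida 1981). Put $J=\lceil N^{3/4}\rceil$ and $n=\lceil2^{N/2}\rceil$. Let $\mathbf F_0$ be the identity, so that $\mu_0=\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf m_0=\mathbf d/2$. For $1\le\theta\le J$, let $\mathbf F_\theta$ be piecewise constant and take $n$ values $\mathbf x_{\theta i}$ with equal probability.

We draw all these points independently from $\mu_0$. It suffices to prove (16) in the joint probability of the points and the data, since Fubini's theorem then provides a fixed choice of points.

We may condition on data with $\big||\mathbf d|^2-2N\big|\le A\sqrt N$ for an arbitrary fixed $A$. Constants in this appendix may depend on $A$.

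**Weights.** Let $\Pi=\mathcal N(\mathbf m_0,\mathbf I/2)$ be the true posterior, and put $W(\mathbf x)=\varphi_1(\mathbf d-\mathbf x)/[n\,p_0(\mathbf d)]$. For every integrable $g$,
$$
\frac{p_\theta}{p_0}=\sum_iW(\mathbf x_{\theta i}),\qquad\mathbb E\sum_ig(\mathbf x_{\theta i})=\mathbb E_\Pi\frac gW.\tag{E.1}
$$
Under $\Pi$, with $\mathbf g$ standard Gaussian,
$$
\ln W=\tfrac N2\ln2-\ln n+\tfrac14|\mathbf d|^2-\tfrac14|\mathbf d/\sqrt2-\mathbf g|^2.
$$
This equals $-(\chi^2_{N-1}-N)/4$ plus an independent variable with second moment $O(N)$. By the local limit theorem for $\chi^2$, the density of $\ln W$ is at most $K/\sqrt N$ everywhere and at least $c/\sqrt N$ on $[-\sqrt N,\sqrt N]$.

By (E.1), the expected number of points of one model with $W>t$ is therefore of order $1/(t\sqrt N)$ for $1\le t\le N$. Call a point heavy if $W>1$, and light otherwise. The following statements hold with probability tending to one.

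(a) No model has two heavy points. The probability of failure is $O(J/N)$.

(b) Some point has $W>N^{1/5}$, and none has $W>N^{1/3}$. The two counts are binomial, with means of order $N^{1/20}$ and $N^{-1/12}$.

(c) In each model, the light points have total weight at most $2N^{1/6}$. This total has mean at most one and variance at most $\mathbb E_\Pi[W1_{W\le1}]\le K/\sqrt N$. The probability of failure is thus $O(JN^{-5/6})$.

(d) Every heavy point has $\big||\mathbf x-\mathbf m_0|^2-N/2\big|\le N^{2/3}$. By (E.1), the expected number of exceptions is at most $Je^{-cN^{1/3}}$.

(e) Every point has $|\mathbf x|\le3\sqrt N$. The probability of failure is at most $Jne^{-2N}$.

**ABIC.** By (b), $p_{\hat\theta}/p_0>N^{1/5}$, so $\hat\theta\ne0$. By (a) and (c), the selected posterior puts mass $1-O(N^{-1/30})$ on one heavy point. Statements (d) and (e) give $|\hat{\mathbf x}_{\rm ABIC}-\mathbf m_0|^2=N/2+o(N)$.

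**EAP.** Summing over all $Jn$ points, we have
$$
\hat{\mathbf x}_{\rm EAP}-\mathbf m_0=\frac{J^{-1}\sum W(\mathbf x)(\mathbf x-\mathbf m_0)}{J^{-1}\big[1+\sum W(\mathbf x)\big]}.
$$
The light part of the denominator has mean $\Pi(W\le1)\ge c$ and vanishing variance.

The light part of the numerator has mean $\mathbb E_\Pi[(\mathbf x-\mathbf m_0)1_{W\le1}]$, whose norm is at most one. Its total variance is at most $N/J$.

The points with $1<W\le N^{1/3}$ have expected total weight at most $KJN^{-1/2}\ln N$. By (b) and (d), the heavy part of the numerator is $O(\ln N)$ in probability. Hence $|\hat{\mathbf x}_{\rm EAP}-\mathbf m_0|^2=O(N^{1/4})$ in probability.

Given the data and the points, the true $\mathbf x-\mathbf m_0$ has law $\mathcal N(\mathbf 0,\mathbf I/2)$. For either estimate it follows that
$$
\mathrm{TMR}(\hat{\mathbf x})=N/2+|\hat{\mathbf x}-\mathbf m_0|^2+o(N)
$$
in probability. This proves (16). ∎
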